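\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hull}{\mathcal{H}}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Two-Turn Principle for Steering Nonholonomic Vehicles around Maneuvering Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks from which states a forward-moving vehicle with a bounded turning rate can avoid obstacles that turn and accelerate adversarially. Only steering is used for avoidance, while the speed is constant or varies unpredictably within bounds. We prove a two-turn principle for one smooth convex obstacle of any speed and agility: a collision can be forced on every steering strategy, without the vehicle ever leaving the velocity obstacle, if and only if it can be so forced on a hard left turn and on a hard right turn. For a circular obstacle slower than the vehicle, we find the exact turning rate at which leaving the velocity obstacle guarantees safety. At or above this rate, the two turns give the maximal safe set and the optimal miss distance. Strictly above it, and under a bound on the speed ratio ($0.44$ at constant vehicle speed), the principle extends to any number of independent obstacles. The vehicle can pass outside their convex hull if and only if one of the two turns succeeds, and if and only if it can pass every four of them.
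\end{abstract}

\section{Introduction}

Ships and fixed-wing aircraft avoid collisions mainly by turning. A safety filter for such a vehicle must decide how long a turn can be postponed when the obstacle is also free to maneuver. The ideal answer is the maximal safe set, consisting of all states from which some feedback law prevents a collision. A filter built on a larger set is unsound, and one built on a smaller set intervenes needlessly.

Control barrier functions (CBFs)~\cite{Ames17} enforce invariance of a set once it has been chosen. A common way to choose it is to test a few evasive maneuvers~\cite{Fraichard04,Squires18,Chen21}, which in general gives an inner approximation of the maximal safe set. Left and right turns are shown in~\cite{Trende26} to be exact for a half-plane that moves at constant velocity. For maneuvering obstacles, the recent work~\cite{Sah26} regards the exact set as intractable and constructs an inner approximation.

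Our starting point is the work of Haraldsen, Wiig, Ames, and Pettersen~\cite{Haraldsen24}, who control speed and steering separately and build CBFs from the velocity obstacle (VO)~\cite{Fiorini98}. Like~\cite{Haraldsen20}, they propose a sufficient turning rate for staying outside the VO of a maneuvering obstacle. Their analysis leaves three questions open. What turning rate is necessary? From which states can the vehicle get out of the VO in time? When are the maneuvers required by several obstacles compatible?

With one obstacle and constant speeds, the problem is Isaacs' game of two cars~\cite{Isaacs65}. Point capture was characterized in~\cite{Cockayne67}. Barrier surfaces have been constructed for identical cars~\cite{Merz72,Buzikov23} and for unequal cars~\cite{Miloh76,Pachter87,Bera17}. Richer models can be treated on a grid~\cite{Mitchell05}, at a cost exponential in the dimension, which is $4N+1$ for $N$ obstacles in the model below. The closest structural result known to us is~\cite{Hafner11}, where two extremal inputs determine the capture set of vehicles on fixed crossing paths. That result relies on order-preserving dynamics, which a turning vehicle does not have.

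We show that two extremal inputs nevertheless decide the steering problem. The difficulty is that the obstacle may need one maneuver to defeat a left turn and another to defeat a right turn, so the vehicle might gain by waiting or feinting. The obstacle can prevent this by following its two plans as a function of the vehicle's \emph{heading} instead of time. The results are as follows.
\begin{itemize}
\item For one smooth convex obstacle, a collision without prior exit from the VO can be forced if and only if both hard turns admit one (Theorem~\ref{thm:two}). No advantage in speed or agility is assumed.
\item For a slower circular obstacle, every state outside the VO is safe if and only if the turning rate reaches an explicit threshold. In that case the two turns give the maximal safe set (Theorem~\ref{thm:safe}), and the game reduces to two optimal control problems (Corollary~\ref{cor:value}).
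\item For any number of sufficiently slow circular obstacles, and a turning rate strictly above the threshold, the two turns decide whether the vehicle can pass outside their convex hull. It suffices to test subgroups of four (Theorem~\ref{thm:group}).
\end{itemize}
The last statement is of Helly type; see~\cite{Helly26} for such bounds in other reach-avoid games. Throughout, exactness refers to steering. We do not treat evasive use of the throttle or passing between obstacles.

Section~\ref{sec:frame} sets up the game, and Section~\ref{sec:problem} introduces the vehicle and the VO. Section~\ref{sec:one} treats one obstacle and Section~\ref{sec:group} treats groups. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Mathematical Framework}\label{sec:frame}

Consider a system of the form
\begin{equation}\label{eq:sys}
\dot\z=\f(\psi,q),\qquad |\dot\psi|\le\rmax,
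\end{equation}
where $\z\in\mathbb{R}^n$ is a relative position, $\psi\in\mathbb{R}$ is the heading, and $\rmax>0$. The environment variable $q$ lies in a metric space $Q$, and $\f$ is continuous. The state is $\x\triangleq(\z,\psi,q)$. A collision occurs when $\z\in\K$, where $\K$ is a nonempty, bounded, open, convex set with $C^1$ boundary. We write $\sigma(\n)\triangleq\sup_{\mathbf{y}\in\K}\n^\top\mathbf{y}$.

\begin{defi}[Paths and strategies]
Fix an initial state. A \emph{heading path} is an $\rmax$-Lipschitz map $\psi:[0,\infty)\to\mathbb{R}$, and an \emph{environment path} is a $1$-Lipschitz map $q:[0,\infty)\to Q$, each with the given initial value. A \emph{strategy} assigns a heading path to each environment path, such that $\psi$ on $[0,t]$ depends only on $q$ on $[0,t]$ for every $t$.
\end{defi}

\begin{defi}[Maximal safe set]
A state is \emph{safe} if some strategy avoids collision for all time against every environment path. The set of safe states is denoted $\mathcal{S}^*$.
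\end{defi}

Strategies may be discontinuous and may use memory. The essential property of the environment is that it can slow down, pause, or retrace a path in $Q$. This holds whenever velocities are subject to symmetric rate bounds.

\section{Problem and Motivation}\label{sec:problem}

Let $\e(\xi)\triangleq[\cos\xi,\sin\xi]^\top$. The vehicle and obstacle $i$ move according to
\begin{equation}\label{eq:model}
\dot\p=v\,\e(\psi),\qquad \dot\p_i=\vv_i\triangleq v_i\,\e(\psi_i).
\end{equation}

\begin{assumption}\label{ass:bounds}
With $v_{\min}>0$ and $v_{\min,i}\ge0$, the motions are subject only to
\begin{align*}
|\dot\psi|&\le\rmax, & |\dot v|&\le a_{\max}, & v&\in[v_{\min},v_{\max}],\\
|\dot\psi_i|&\le r_{\max,i}, & |\dot v_i|&\le a_{\max,i}, & v_i&\in[v_{\min,i},v_{\max,i}].
\end{align*}
If a speed interval is a single point, the corresponding acceleration bound is zero.
\end{assumption}

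\subsection{Control Objectives}
The steering must maintain $\Vert\p-\p_i\Vert\ge d_{\min,i}$, where $d_{\min,i}>0$, whatever the obstacle and the vehicle's own speed controller do. Constant vehicle speed is the case $v_{\min}=v_{\max}$.

This is an instance of~\eqref{eq:sys} with $\z=\p-\p_i$, $\f=v\e(\psi)-\vv_i$, and $\K$ the open disc of radius $d_{\min,i}$. The environment is $q=(v,v_i,\psi_i)$ with the metric
\[
\max\left\{\frac{|\Delta v|}{a_{\max}},\frac{|\Delta v_i|}{a_{\max,i}},\frac{|\Delta\psi_i|}{r_{\max,i}}\right\}.
\]
A coordinate whose rate bound is zero is a fixed parameter.

\subsection{The Velocity Obstacle}

\begin{defi}[Conflict]
A state of~\eqref{eq:sys} is \emph{in conflict} if $\z+s\f\in\K$ for some $s\ge0$. A trajectory has a \emph{direct collision} if, for some $T\ge0$, it is in conflict on $[0,T]$ and $\z(T)\in\K$.
\end{defi}

Conflict means that the vehicle's velocity lies in the VO. It is an open condition on the state. By separating a ray from $\K$, a state is conflict-free if and only if some unit vector $\n$ satisfies
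\begin{equation}\label{eq:cert}
\n^\top\z\ge\sigma(\n),\qquad \n^\top\f\ge0 .
\end{equation}
The next lemma shows that one separating hyperplane serves for the whole duration of a conflict.

\begin{lemma}\label{lem:plane}
Let a trajectory of~\eqref{eq:sys} be in conflict and outside $\K$ on $[0,\tau)$, where $\tau\in(0,\infty]$ is its first conflict-free time. Then there is a unit vector $\n$ such that
\[
\n^\top\z\ge\sigma(\n)\quad\text{and}\quad\n^\top\f<0\quad\text{on }[0,\tau),
\]
and such that $\n^\top\f(\tau)\ge0$ if $\tau<\infty$.
\end{lemma}
\begin{proof}
Let $\Lambda(t)$ be the nonempty compact set of unit vectors with $\n^\top\z(t)\ge\sigma(\n)$. For $t<\tau$ and $\n\in\Lambda(t)$, conflict implies $\n^\top\f(t)<0$. Thus $\n^\top\z-\sigma(\n)$ has a negative derivative wherever it is nonnegative, and the sets $\Lambda(t)$ decrease on $[0,\tau)$. If $\tau=\infty$, take $\n$ in their intersection.

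Otherwise, take $\n$ from~\eqref{eq:cert} at time $\tau$. This vector is a limit of vectors in $\Lambda(t_k)$ with $t_k\uparrow\tau$. Indeed, if $\z(\tau)\in\partial\K$, then $\Lambda(\tau)=\{\n\}$ contains every such limit. If not, an arbitrarily small perturbation of $\n$ separates $\z(\tau)$ strictly from $\K$. Hence $\n\in\Lambda(t)$ for all $t<\tau$.
\end{proof}

\section{Exact Safety using Two Hard Turns}\label{sec:one}

We first prove the two-turn principle for the general system~\eqref{eq:sys}. We then find the turning rate that keeps a resolved conflict resolved, and combine the two results.

\subsection{The Two-Turn Principle}

\begin{defi}[Blocked turn]
The \emph{hard left} and \emph{hard right} turns are the heading paths $\psi(0)+\rmax t$ and $\psi(0)-\rmax t$. A hard turn is \emph{blocked} if some environment path makes it have a direct collision.
\end{defi}

Each blocking path may be planned with full knowledge of the turn. Testing for it is therefore a one-player problem.

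\begin{theorem}\label{thm:two}
For every initial state of~\eqref{eq:sys}, the following are equivalent.
\begin{enumerate}
\item[(a)] Both hard turns are blocked.
\item[(b)] There is a $(1/\rmax)$-Lipschitz map $\Gamma:\mathbb{R}\to Q$ with $\Gamma(\psi(0))=q(0)$ such that $q(t)=\Gamma(\psi(t))$ gives a direct collision for every heading path.
\item[(c)] For every strategy, some environment path gives a direct collision.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Let $q_+$ and $q_-$ block the left and right turns, and define
\begin{equation}\label{eq:Gamma}
\Gamma(\psi(0)\pm\rmax t)\triangleq q_\pm(t),\qquad t\ge0 .
\end{equation}
This map is $(1/\rmax)$-Lipschitz, so $\Gamma(\psi(t))$ is always an environment path. Put $\mathbf{F}(\xi)\triangleq\f(\xi,\Gamma(\xi))$, and let $\mathbf{Z}(\xi)$ be the position reached by turning hard from $\psi(0)$ to $\xi$ with $q=\Gamma(\psi)$. By (a), there are $\xi_-\le\psi(0)\le\xi_+$ with $\mathbf{Z}(\xi_\pm)\in\K$ such that the hard turns are in conflict at all headings in $[\xi_-,\xi_+]$.

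Suppose that some heading path has no direct collision. Let $\tau\in(0,\infty]$ be its first conflict-free time, and take $\n$ from Lemma~\ref{lem:plane}. The function $G\triangleq\n^\top\mathbf{F}$ is negative at every heading visited before $\tau$. For $t<\tau$ and either sign, it follows that
\begin{equation}\label{eq:short}
\pm\int_{\psi(0)}^{\psi(t)}\!\frac{G(\xi)}{\rmax}\,d\xi
=\int_0^t\!\frac{\pm\dot\psi}{\rmax}\,G(\psi)\,ds
\ge\int_0^t\! G(\psi)\,ds .
\end{equation}
Taking the sign of $\psi(t)-\psi(0)$ gives
\[
\n^\top\mathbf{Z}(\psi(t))\ge\n^\top\z(t)\ge\sigma(\n).
\]
Thus $\n^\top\mathbf{Z}\ge\sigma(\n)$ on the closure $J$ of $\psi([0,\tau))$. The interval $J$ contains $\psi(0)$ but neither of $\xi_\pm$, so it is a compact subset of $(\xi_-,\xi_+)$.

Moreover, $G(\xi)\ge0$ for some $\xi\in J$. If $\tau<\infty$, take $\xi=\psi(\tau)$. If $\tau=\infty$, then $\max_JG<0$ would contradict $\n^\top\z\ge\sigma(\n)$. By~\eqref{eq:cert}, the hard turn to this $\xi$ ends conflict-free, a contradiction.

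(b)$\Rightarrow$(c). Fix a strategy and a delay $\delta>0$. Proceeding in steps of length $\delta$, we obtain an environment path $q_\delta$ whose response $\psi_\delta$ satisfies
\[
q_\delta(t)=\Gamma\big(\psi_\delta(\max\{t-\delta,0\})\big).
\]
By the Arzel\`a--Ascoli theorem, along a sequence $\delta\to0$ these trajectories converge locally uniformly to one with $q=\Gamma(\psi)$. The limit has a direct collision. Since conflict and collision are open conditions, so does the trajectory for some small $\delta$.

(c)$\Rightarrow$(a). Each hard turn is a strategy.
\end{proof}

\subsection{Turning Rate Requirements}
We now return to the model~\eqref{eq:model} with circular obstacles.

\begin{assumption}\label{ass:slow}
The obstacle is slower than the vehicle: $\nu_i\triangleq v_{\max,i}/v_{\min}<1$.
\end{assumption}

Define the critical turning rate
\begin{equation}\label{eq:rstar}
r_i^*\triangleq\sqrt{\nu_i^2r_{\max,i}^2+\frac{(a_{\max,i}+\nu_ia_{\max})^2}{v_{\min}^2-v_{\max,i}^2}} .
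\end{equation}

\begin{lemma}\label{lem:rate}
For a fixed unit vector $\n$, let $g\triangleq\n^\top\vv_i/v$. Wherever $q$ is differentiable,
\begin{equation}\label{eq:gdot}
|\dot g|\le r_i^*\sqrt{1-g^2}.
\end{equation}
For every $r<r_i^*$, there are $\n$ and an environment path, smooth near $t=0$, with $\dot g(0)>r\sqrt{1-g(0)^2}$.
\end{lemma}
\begin{proof}
Write $g=\rho\cos\chi$, where $\rho=v_i/v$ and $\chi$ is the angle from $\n$ to $\e(\psi_i)$. With $b=(a_{\max,i}+\rho a_{\max})/v$, we have
\begin{align*}
|\dot g|&\le b|\cos\chi|+\rho\, r_{\max,i}|\sin\chi|,\\
1-g^2&=(1-\rho^2)\cos^2\chi+\sin^2\chi .
\end{align*}
Suitable constant rates make $\dot g$ equal to the first bound if the speeds are in the relative interiors of their intervals. By the Cauchy--Schwarz inequality, the maximum over $\chi$ of that bound divided by $\sqrt{1-g^2}$ equals $\sqrt{\rho^2r_{\max,i}^2+b^2/(1-\rho^2)}$. This expression is continuous, nondecreasing in $v_i$, and nonincreasing in $v$. Its supremum is $r_i^*$.
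\end{proof}

Let $\theta$ be the direction of $\f$, chosen with $|\theta-\psi|\le\arcsin\nu_i$. We have $\n^\top\f=v(\n^\top\e(\psi)-g)$. Differentiating with $\n$ fixed, and then setting $\n=\e(\theta+\pi/2)$, gives
\begin{equation}\label{eq:thetadot}
\dot\theta=\frac{v}{\Vert\f\Vert}\left(\dot\psi\sqrt{1-g^2}-\dot g\right).
\end{equation}
Hence $\rmax\ge r_i^*$ implies $\dot\theta\ge0$ during a hard left turn and $\dot\theta\le0$ during a hard right turn. If $\rmax>r_i^*$, these rates are bounded away from zero.

\subsection{Safety Guarantees}

\begin{theorem}\label{thm:safe}
For one circular obstacle under Assumptions~\ref{ass:bounds} and~\ref{ass:slow}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\rmax\ge r_i^*$.
\item[(b)] From every conflict-free state, some strategy stays conflict-free for all time.
\item[(c)] Every conflict-free state is safe.
\item[(d)] $\mathcal{S}^*$ is exactly the set of states at which at least one hard turn is not blocked.
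\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Take $\n$ from~\eqref{eq:cert}, and let $\omega\in[0,\pi]$ be the angle between $\e(\psi)$ and $\n$. The condition $\n^\top\f\ge0$ reads $\omega\le\arccos g$. Turn towards $\n$ at full rate, and hold the heading once $\omega=0$. Since $\arccos g$ is $r_i^*$-Lipschitz by~\eqref{eq:gdot}, the condition persists. Hence so does~\eqref{eq:cert}.

(b)$\Rightarrow$(c) holds because a collision state is in conflict. Likewise, (d)$\Rightarrow$(c) holds because a turn can only be blocked at a state in conflict.

(c)$\Rightarrow$(d). If both turns are blocked, the state is unsafe by Theorem~\ref{thm:two}. Otherwise, follow an unblocked turn until the conflict ends. No collision occurs before then. By Lemma~\ref{lem:plane}, the conflict ends within one revolution, since $\n^\top\f>0$ when $\e(\psi)=\n$. From there, apply (c).

(c)$\Rightarrow$(a). Suppose that $\rmax<r_i^*$, and take $\n$ and the environment path from Lemma~\ref{lem:rate} with $r=\rmax$. Choose $\psi(0)$ with $\n^\top\f(0)=0$. For $\delta>0$, the state with $\z(0)=d_{\min,i}\n-\delta\f(0)$ is conflict-free. There are $\kappa>0$ and an initial time interval on which every heading path satisfies
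\[
\tfrac{d}{dt}\big(\n^\top\e(\psi)-g\big)\le\rmax\sqrt{1-(\n^\top\e(\psi))^2}-\dot g\le-\kappa .
\]
On this interval, $\n^\top\f(t)\le-\kappa v_{\min}t$. Since $\z(\delta)=d_{\min,i}\n+\int_0^\delta(\f(t)-\f(0))\,dt$, we obtain
\[
\Vert\z(\delta)\Vert^2\le d_{\min,i}^2-\kappa v_{\min}d_{\min,i}\,\delta^2+O(\delta^4),
\]
uniformly over heading paths. For small $\delta$, the state is unsafe.
\end{proof}

The two turns also give the value of the game. Let $V(\x)$ be the supremum of the distances that a strategy can maintain for all time. Let $V_+(\x)$ be the worst first approach during a hard left turn:
\begin{equation}\label{eq:Vpm}
V_+(\x)\triangleq\inf\big\{\Vert\z(T)\Vert:\ \z^\top\f<0\text{ on }[0,T)\big\},
\end{equation}
where the infimum is over environment paths and $T\ge0$. Define $V_-$ in the same way for the hard right turn.

\begin{corollary}\label{cor:value}
Under Assumptions~\ref{ass:bounds} and~\ref{ass:slow}, if $\rmax\ge r_i^*$, then
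\[
V=\max\{V_+,V_-\},
\]
and this value is attained by a strategy. The function $h\triangleq V-d_{\min,i}$ satisfies $\mathcal{S}^*=\{h\ge0\}$, and the attaining strategy keeps $h(\x(t))\ge h(\x(0))$ for all $t\ge0$.
\end{corollary}
\begin{proof}
Follow the better turn until the first time $\tau$ with $\z^\top\f\ge0$, if there is one. That state is conflict-free for the disc of radius $\Vert\z(\tau)\Vert$, so Theorem~\ref{thm:safe}(b) applies. This strategy guarantees $\max\{V_+,V_-\}$.

Conversely, let $d>\max\{V_+,V_-\}$. The signed predicted miss distance $m\triangleq\e(\theta+\pi/2)^\top\z$ satisfies $\dot m=-\dot\theta\,\z^\top\f/\Vert\f\Vert$. Take a path in~\eqref{eq:Vpm} with $\Vert\z(T)\Vert<d$. By~\eqref{eq:thetadot},
\[
m(0)\le m(t)\le\Vert\z(T)\Vert<d\quad\text{on }[0,T].
\]
The same argument for the right turn gives $m(0)>-d$. Thus $|m|<d$ along the left turn, which is therefore blocked by the disc of radius $d$. By symmetry so is the right turn, and Theorem~\ref{thm:two} gives $V\le d$.

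Attainment gives $\mathcal{S}^*=\{h\ge0\}$. The last claim holds because the remainder of the strategy after time $t$ is a strategy from $\x(t)$.
\end{proof}

Thus $h$ is a least restrictive barrier function, although it need not be differentiable. The strategy uses only positions and velocities, and no measurement of the obstacle's acceleration.

\begin{remark}
For constant speeds, $\rmax\ge r_i^*$ reads $v\,\rmax\ge v_i\,r_{\max,i}$, the comparison of lateral accelerations found in~\cite{Cockayne67}. For $a_{\max}=0$, the two contributions to~\eqref{eq:rstar} are familiar from sufficient conditions such as that of~\cite{Haraldsen20}. Theorem~\ref{thm:safe} shows that the exact requirement is their root sum of squares.
\end{remark}

\section{Groups of Obstacles}\label{sec:group}

Let obstacles $i=1,\dots,N$ maneuver independently, so that $q$ collects $v$ and all pairs $(v_i,\psi_i)$. No spacing between them is assumed. Let $\Hull(t)$ be the convex hull of the open discs with centers $\p_i(t)$ and radii $d_{\min,i}$. Staying outside $\Hull$ is the natural requirement for a convoy, a tow, or a group of pedestrians.

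A state is in conflict with the group if $\p$ lies in $\Hull$ or would enter it were all velocities frozen. Direct collisions and blocked turns are defined as before, with $\p\in\Hull$ as the collision event.

\begin{defi}[Rounding]
The group can be \emph{rounded} from a state if there are a strategy and a time $T$ such that, for every environment path, the vehicle never enters $\Hull$ and is conflict-free at some time in $[0,T]$.
\end{defi}

\begin{assumption}\label{ass:strict}
The speed ratio $\nu\triangleq\max_i\nu_i$ is less than one, and $\rmax>r_i^*$ for every $i$.
\end{assumption}

\subsection{Bearing Dynamics}
A \emph{particle} is a pair $c=(\mu,\mathbf{k})$, where $\mu$ is a probability vector and $\Vert\mathbf{k}\Vert<\sum_i\mu_id_{\min,i}$. The particles form a convex set, and their positions $\p_c\triangleq\sum_i\mu_i\p_i+\mathbf{k}$ fill $\Hull$. Put
\[
\rr_c\triangleq\p_c-\p,\qquad \f_c\triangleq v\e(\psi)-\textstyle\sum_i\mu_i\vv_i=-\dot\rr_c .
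\]
The particle is \emph{hit} when $\rr_c=0$. The $\f_c$ are Lipschitz in time and bounded away from zero, uniformly in $c$.

Let $\theta_c$ be the direction of $\f_c$, with $|\theta_c-\psi|\le\alpha_0\triangleq\arcsin\nu$. By concavity of $\sqrt{1-g^2}$, the bound~\eqref{eq:gdot} holds for particles with the constant $\max_ir_i^*$. By~\eqref{eq:thetadot}, $\dot\theta_c$ therefore has a positive lower bound during a hard left turn.

While $\p\notin\Hull$, choose the direction $\varphi_c$ of $\rr_c$ continuously in $(c,t)$. For an individual particle, it extends in time until that particle is hit. With $\eta_c\triangleq\theta_c-\varphi_c$,
\begin{equation}\label{eq:phidot}
\dot\varphi_c=-\frac{\Vert\f_c\Vert}{\Vert\rr_c\Vert}\sin\eta_c .
\end{equation}

When $\p\notin\Hull$, the $\varphi_c$ fill an open interval of length at most $\pi$. The $\eta_c$ fill an open interval of length at most $\pi+2\alpha_0<2\pi$. Conflict means that the latter contains a multiple of $2\pi$. This multiple is unique and locally constant in time, and during an unbroken conflict we normalize it to zero. Then $|\eta_c|\le\pi+2\alpha_0$, and when the conflict ends, all $\eta_c$ have the same strict sign.

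The next two lemmas have mirror images for right turns.

\begin{lemma}\label{lem:entry}
Under Assumptions~\ref{ass:bounds} and~\ref{ass:strict}, consider a hard left turn that starts outside $\Hull$, with any environment path.
\begin{enumerate}
\item[(i)] Once $\eta_c\ge0$, we have $\eta_c>0$ at all later times until $c$ is hit.
\item[(ii)] Suppose that $T_e\triangleq\inf\{t:\p\in\Hull\}$ is finite and $\sup_c|\eta_c(T_e)|<2\pi$. Then a particle hit at a time $T$ close enough to $T_e$ has $\eta_c<0$ on $[0,T)$.
\item[(iii)] Suppose that particle $a$ is hit with $\eta_a<0$ until then, and that $\eta_b(0)>0$. Then the turn is blocked by every subgroup containing the obstacles that make up $a$ and $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:phidot}, $\eta_c$ is strictly increasing whenever it lies in $[0,\pi]$. This proves (i), and also shows that $\eta_c$ cannot tend to zero afterwards.

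If $c$ is hit at $T$, then $\rr_c(t)=\int_t^T\f_c\,ds$. For small $T-T_e$, this vector is nonzero on $[T_e,T)$, and $\eta_c(t)$ is within $O(T-t)$ of a fixed multiple of $2\pi$, uniformly in $c$. The hypothesis of (ii) forces this multiple to be zero. Thus $\eta_c\to0$, so $\eta_c$ was never nonnegative.

In (iii), $\eta_a<0<\eta_b$ holds until some particle on the segment from $a$ to $b$ is first hit. Until then, a particle on this segment has $\eta_c=0$ by continuity. This is a direct collision with the subgroup.
\end{proof}

\subsection{Long Turns}
For one obstacle, \eqref{eq:short} shows that waiting never helps. For a group, waiting can help before a turn that rotates some $\f_c$ by more than $\pi$. The following bound ensures that a short turn the other way is then available.

\begin{assumption}\label{ass:ratio}
The speed ratio satisfies
\begin{equation}\label{eq:ratio}
\sqrt{1-\nu^2}-\nu\arccos\nu>\frac{v_{\max}}{v_{\min}}\,2\nu\arcsin\nu .
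\end{equation}
\end{assumption}

The left side decreases in $\nu$, and the right side increases. The inequality fails at $\nu=1/2$. At constant vehicle speed, it holds for $\nu\le0.44$. Fix $\alpha\in(\alpha_0,\pi/6)$ such that~\eqref{eq:ratio} still holds with $\sin\alpha$ in place of $\nu$.

\begin{lemma}\label{lem:uturn}
Under Assumptions~\ref{ass:bounds}, \ref{ass:strict}, and~\ref{ass:ratio}, let a hard left turn be in conflict and outside $\Hull$ on $[t_0,t_1]$. Rotate the axes so that $\varphi_c(t_1)\in(0,\pi)$ for all $c$. Then
\[
\psi(t_0)\ge-\alpha,\qquad\psi(t_1)\le\pi+\alpha .
\]
If also $\psi(t_0)\le\alpha$ and $\psi(t_1)\ge\pi/2$, then a hard right turn from the state at $t_0$ ends the conflict within time $2\alpha/\rmax$ without entering $\Hull$, for every environment path.
\end{lemma}
\begin{proof}
Some particle has $\theta_c=\varphi_c<\pi$ at $t_1$, so $\psi(t_1)\le\pi+\alpha$. Let $y_c$ be the second component of $\rr_c$. Then $y_c(t_1)>0$ and
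\begin{equation}\label{eq:y}
v(\sin\psi-\sin\alpha)\le-\dot y_c\le v(\sin\psi+\sin\alpha).
\end{equation}

Put $D\triangleq2\alpha v_{\max}\sin\alpha/\rmax$. Suppose that the turn passes heading $\alpha$ at time $t_\alpha$ and reaches heading $\pi/2$. By~\eqref{eq:y}, $y_c$ is nonincreasing for $\psi\in[\alpha,\pi-\alpha]$. By~\eqref{eq:ratio}, it drops by more than $D$ over each half of that range. For $\psi\in[\pi-\alpha,\pi+\alpha]$, it rises by at most $D$. Hence
\begin{equation}\label{eq:room}
y_c(t_\alpha)>D\quad\text{for all }c .
\end{equation}

Assume that $\psi(t_0)<-\alpha$, and take $b$ with $\eta_b(t_0)=0$. Then $\varphi_b(t_0)<0$, and $\eta_b\ge0$ throughout. By~\eqref{eq:phidot}, $\varphi_b$ can increase only where $\varphi_b<\theta_b-\pi$. So $\varphi_b$ stays negative while $\psi\le\pi-\alpha$. As $\varphi_b(t_1)>0$, the turn passes $\pi-\alpha$, and~\eqref{eq:room} applies. However, the conflict at $t_\alpha$ provides a particle with $\varphi_c=\theta_c>0$. Therefore $\varphi_b(t_\alpha)\in(-\pi,0)$ and $y_b(t_\alpha)<0$, a contradiction.

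For the last claim, \eqref{eq:room} applies and $\psi_0\triangleq\psi(t_0)\in[-\alpha,\alpha]$. By~\eqref{eq:y}, the rise of $y_c$ on $[t_0,t_\alpha]$ plus its largest drop during a hard right turn from $\psi_0$ to $-\alpha$ is at most $v_{\max}/\rmax$ times
\begin{multline*}
\int_{\psi_0}^{\alpha}(\sin\alpha-\sin\xi)\,d\xi+\int_{-\alpha}^{\psi_0}(\sin\alpha+\sin\xi)\,d\xi\\
=2\alpha\sin\alpha-2(\cos\psi_0-\cos\alpha).
\end{multline*}
The total is at most $D$, so every $y_c$ stays positive during the right turn. At heading $-\alpha$, every $\dot y_c$ is nonnegative, and there is no conflict.
\end{proof}

\subsection{Compatibility Guarantees}

\begin{theorem}\label{thm:group}
Let Assumptions~\ref{ass:bounds}, \ref{ass:strict}, and~\ref{ass:ratio} hold. For every $N$ and every initial state, the following are equivalent.
\begin{enumerate}
\item[(a)] The group can be rounded.
\item[(b)] At least one hard turn is not blocked by the group.
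\item[(c)] Every subgroup of at most four obstacles can be rounded.
\end{enumerate}
In that case, the conflict can be ended within time $(\pi+2\arcsin\nu)/\rmax$.
\end{theorem}
\begin{proof}
If $\p(0)\in\Hull$, all three statements fail, the last by Carath\'eodory's theorem. Assume that $\p(0)\notin\Hull$.

\emph{(b)$\Rightarrow$(a).} Follow an unblocked turn until the conflict ends. By Lemma~\ref{lem:uturn}, this takes at most $(\pi+2\alpha)/\rmax$, and we may let $\alpha\downarrow\alpha_0$ in this bound.

It remains to stay outside $\Hull$ afterwards. Reduce all radii by a common small amount, and let $\beta(t)$ be the direction from $\p$ to the nearest point of the resulting closed hull. While $\p\notin\Hull$, this angle is continuous, and we can take $|\varphi_c-\beta|<\pi/2$ for all $c$. Normalize the angles at the conflict-free state so that all $\eta_c\in(0,2\pi)$.

If $\psi-\beta\le\pi$, turn hard left for as long as $\psi-\beta<\pi$. Meanwhile $0<\eta_c\le3\pi/2+\alpha_0$, so Lemma~\ref{lem:entry}(ii) excludes an entry. If $\psi-\beta$ reaches $\pi$, hold the heading. The vehicle then moves directly away from a separating line, faster than every obstacle. The case $\psi-\beta>\pi$ is the mirror image.

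\emph{(a)$\Rightarrow$(b).} Suppose that both turns are blocked, and define $\Gamma$ by~\eqref{eq:Gamma}. Apply the delay construction from Theorem~\ref{thm:two} to a rounding strategy. In the limit, we obtain a trajectory with $q=\Gamma(\psi)$ that reaches a conflict-free state without entering $\Hull$. By compactness, there is a \emph{fastest} such trajectory, arriving at a time $\tau>0$. We show that it is a hard turn, which contradicts the choice of $\Gamma$.

With $q=\Gamma(\psi)$, each $\f_c$ is a function of the heading, and $\theta_c$ is a strictly increasing function of it. By symmetry, assume that all $\eta_c(\tau)>0$. Let $[t_0,\tau]$ be the longest final interval, possibly a point, on which the trajectory turns hard left. Suppose that $t_0>0$, and put $\varepsilon\triangleq\alpha-\alpha_0$.

\emph{Step 1: the final turn is short.} We claim that
\begin{equation}\label{eq:range}
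\theta_c(t_1)-\theta_c(t_0)\le\pi-\varepsilon
\end{equation}
whenever $t_1\in[t_0,\tau)$ and $\eta_c(t_1)=0$. Otherwise, apply Lemma~\ref{lem:uturn} on $[t_0,t_1]$. In its axes, $\theta_c(t_1)=\varphi_c(t_1)<\pi$. Hence $\theta_c(t_0)<\varepsilon$ and $\psi(t_0)<\alpha$. Also $\psi(t_1)-\psi(t_0)>\pi-2\alpha$, so $\psi(t_1)>\pi-3\alpha>\pi/2$. A hard right turn from $t_0$ then ends the conflict within time $2\alpha/\rmax<t_1-t_0$. This contradicts the minimality of $\tau$.

\emph{Step 2: each particle can be cleared by turning earlier.} Choose $t'\in[0,t_0)$ such that every $\theta_c$ varies by less than $\varepsilon$ on $[t',t_0]$. Call the hard left turn from the state at $t'$, with $q=\Gamma(\psi)$, the \emph{early turn}.

Fix $c$ with $\eta_c(t')<0$. On the fastest trajectory, let $t_c\in(t',\tau)$ be the first zero of $\eta_c$, and put $\Theta\triangleq\theta_c(t_c)=\varphi_c(t_c)$. By~\eqref{eq:range} and the choice of $t'$, the minimum $\theta_{\mathrm{low}}$ of $\theta_c$ on $[t',t_c]$ exceeds $\Theta-\pi$.

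Before $t_c$, whenever $\Theta<\varphi_c<\theta_{\mathrm{low}}+\pi$, we have $\eta_c\in(-\pi,0)$, so $\varphi_c$ increases. Thus $\varphi_c$ cannot descend to $\Theta$ from above, and
\[
\Theta-\pi<\theta_c<\varphi_c\le\Theta\quad\text{on }[t',t_c).
\]
In particular, $\psi(t')<\psi(t_c)$. With $\n=\e(\Theta+\pi/2)$, the function $G=\n^\top\f_c$ is negative at all headings visited on $[t',t_c)$. Hence $\n^\top\rr_c$ increases strictly, reaching zero at $t_c$.

Now apply~\eqref{eq:short} on $[t',t_c]$. The inequality is strict unless the two trajectories coincide there. If it is strict, then along the early turn $\n^\top\rr_c$ stays negative up to and including heading $\psi(t_c)$, so $\varphi_c$ stays in $(\Theta-\pi,\Theta)$. In both cases, the early turn reaches heading $\psi(t_c)$ without hitting $c$, and there $\eta_c\ge0$.

\emph{Step 3: the early turn is faster.} Let $M$ be the maximum of $\psi$ on $[t',\tau]$ along the fastest trajectory. By Step~2, on the early turn every particle attains $\eta_c\ge0$ before it is hit, at a heading of at most $M$. By Lemma~\ref{lem:entry}(ii), the early turn has no direct collision. By Lemma~\ref{lem:entry}(i), its conflict cannot last beyond heading $M$. But $M<\psi(t')+\rmax(\tau-t')$, because the fastest trajectory is not a hard left turn on $[t',\tau]$. This contradicts the minimality of $\tau$. Hence $t_0=0$, as required.

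\emph{(a)$\Rightarrow$(c).} Use the strategy for the whole group, imagining that the omitted obstacles keep their velocities.

\emph{(c)$\Rightarrow$(b).} Suppose that both turns are blocked. Along the blocked left turn, choose $T$ close to $T_e$ such that $\p(T)\in\Hull$ is at a distance $\delta<\min_id_{\min,i}$ from the boundary. Let $\p(T)+\delta\n$ be a nearest boundary point. It lies in the face of $\overline{\Hull}$ with outward normal $\n$. That face is the convex hull of some collinear points $\p_i+d_{\min,i}\n$, and hence of two of them. Thus $\p(T)$ is a convex combination of two points $\p_i+(d_{\min,i}-\delta)\n$.

The left turn therefore hits a particle $a$ made up of at most two obstacles, and $\eta_a<0$ until then by Lemma~\ref{lem:entry}(ii). The right turn likewise hits such a particle $b$, with $\eta_b>0$ until then. By Lemma~\ref{lem:entry}(iii), these at most four obstacles block both turns. They inherit the assumptions, so by (a)$\Rightarrow$(b) they cannot be rounded.
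\end{proof}

\section{Examples}\label{sec:ex}

First, take the magnitudes simulated in~\cite{Haraldsen24}: $\rmax=0.5$~rad/s, $v_{\max,i}=0.5$~m/s, and $a_{\max,i}=0.1$~m/s$^2$. With the tuning used there, the condition of that paper asks for $\rmax\ge7$~rad/s even if the obstacle cannot turn. For a vehicle that holds its top speed of $0.7$~m/s, \eqref{eq:rstar} gives $r_i^*\approx0.204$~rad/s in that case. The available rate suffices for obstacles turning at up to $0.63$~rad/s.

Next, the number four in Theorem~\ref{thm:group} is sharp. Let the vehicle have constant speed. On each turning circle, consider the point reached after turning by $\pi/4$. Place two small static discs close to that point and just outside the circle, so that the segment between their centers cuts the circle. The four discs block both turns by Lemma~\ref{lem:entry}(iii). The hull of any three misses one of the circles, so any three can be rounded.

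Finally, the two-turn test for groups can fail without Assumption~\ref{ass:ratio}. Let $v\equiv1$, $\rmax=1$, and $\psi(0)=-\epsilon$ for a small $\epsilon>0$. Obstacle~1 has the constant velocity $[\cos\epsilon,0]^\top$ and is placed so that the left turn hits its center at heading $2\epsilon$. Obstacle~2 is static, centered where the right turn completes a quarter circle. Assumption~\ref{ass:strict} holds since $r_1^*=r_2^*=0$.

Initially $\varphi_1=\pi/2+O(\epsilon)$, $\varphi_2=-\pi/4+O(\epsilon)$, and $\eta_1<0<\eta_2$. Along the left turn,
\[
\rr_1=\int_\psi^{2\epsilon}\f_1\,d\xi=\big[O(\epsilon^3),\ \cos\psi-\cos2\epsilon\big]^\top .
\]
For $\psi\le0$, the second components show that $\rr_1$ does not point along $\f_1$. For $0<\psi<2\epsilon$, it lies strictly to the left of $\f_1$, since $\theta_1$ increases within $(0,\pi)$. Hence $\eta_1<0$ until the hit. Along the right turn, $\eta_2>0$ until the hit. Both turns are blocked by Lemma~\ref{lem:entry}(iii).

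Instead, let the vehicle go straight for a time $\epsilon$ and then turn left to heading $2\epsilon$. The two bearings stay within $O(\epsilon)$ of their initial values, so it does not meet the segment between the centers. At the end, $\rr_1=[0,\epsilon\sin\epsilon]^\top$ and $\rr_2=[1,-1]^\top+O(\epsilon)$. Therefore
\begin{gather*}
\det[\rr_1,\f_1]>0,\qquad\det[\rr_2,\f_2]=1+O(\epsilon),\\
\det[\rr_1,\f_2]+\det[\rr_2,\f_1]=2\epsilon+O(\epsilon^2).
\end{gather*}
Thus $\det[\rr_c,\f_c]>0$ along the whole segment. For small enough radii, the state is conflict-free, and holding the heading rounds the group.

\section{Conclusions and Future Work}\label{sec:concl}

This paper showed that no steering strategy can prevent a direct collision with a smooth convex obstacle when both hard turns fail to. For a slower circular obstacle and a turning rate of at least~\eqref{eq:rstar}, testing these two turns gives the maximal safe set and the optimal miss distance. Under a strict rate inequality and the speed bound~\eqref{eq:ratio}, the same test decides whether a group of any size can be rounded, and every failure is caused by at most four of its members.

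We have not determined the largest speed ratio for which Theorem~\ref{thm:group} holds. Other open problems are the exact safe set when the throttle is also used for evasion, and the extension to three-dimensional flight, where the heading has two degrees of freedom.

\end{document}
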